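\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dto}{\overset{\mathrm{d}}{\longrightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Central Limit Theorem\\ for Markovian LSA with Constant Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Central Limit Theorem (CLT) of Huo, Chen and Xie for averaged linear stochastic approximation (LSA) with a constant stepsize and Markovian data. A quadratic form that depends on the data state contracts in expectation at every step, and this yields a stationary version of the iterates. The Poisson equation of the joint data-iterate chain then has an explicit solution that is affine in the iterate, so the centered partial sums are a martingale plus two boundary terms. The proof uses only second moments and a single data trajectory, and the only limit theorem it quotes is the CLT for stationary ergodic martingale differences. It also constructs the limit distribution, allows any initial iterate, and covers a larger explicit range of stepsizes than the original proof.
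\end{abstract}

\section{Introduction}

Stochastic approximation (SA) solves an equation by taking many small steps along noisy evaluations of it \cite{RM51}. Linear stochastic approximation (LSA) is the case of affine updates, and includes least-squares stochastic gradient descent and temporal difference (TD) learning. With a constant stepsize the iterates forget their initialization quickly, but they keep fluctuating and in general converge only in law.

Confidence intervals built from such iterates need a Central Limit Theorem (CLT) for their average. Huo, Chen and Xie \cite[Theorem 3.1]{HCX23} proved one for LSA driven by a uniformly ergodic Markov chain, and based an inference procedure on it. The difficulty is that the iterate is correlated with the current data point, and a single update need not contract.

Their proof has several layers. It starts from the Wasserstein convergence theorem of \cite{HCX22} and extends it to nonstationary data by coupling two data chains. The extension uses a fourth-moment bound for random matrix products \cite[Proposition 7]{DMNS} and an eighth-moment bound for the iterates \cite[Theorem 9]{SY19}. The resulting convergence rate is then used to check the hypothesis of the Maxwell--Woodroofe theorem \cite{MW00}.

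We prove the same theorem without any of these results. There are three steps. We first correct the Lyapunov matrix of the mean dynamics by a state-dependent term, so that one update contracts in mean square. We then write a stationary solution of the recursion as a series. Finally, we solve the Poisson equation of the joint chain by a function that is affine in the iterate, and apply the classical martingale CLT. The complete argument is in Appendices~\ref{sec:properties} and~\ref{sec:proof-clt}.

\subsection{Related Work}

For diminishing stepsizes, asymptotic normality of averaged iterates is classical \cite{PJ92}. For a constant stepsize and i.i.d.\ data, CLTs appear in \cite{Mou20,XZ22}.

For a constant stepsize and Markovian data, moment bounds are given in \cite{SY19,DMNS} and weak convergence in \cite{HCX22}. The work in \cite{LNS25} obtains the invariant law by coupling two data chains and proving contraction in a Wasserstein semimetric. The work in \cite{LKM} studies ergodicity, bias and asymptotic covariance for nonlinear recursions, under a drift condition weaker than uniform ergodicity. It uses the Poisson equation of the data chain with the iterate frozen, which leaves a remainder proportional to the stepsize. The Poisson equation that we solve is that of the joint chain, and leaves no such remainder.

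Besides \cite{HCX23}, two works are closest to ours. The work in \cite{HZCX24} proves a CLT for projected, strongly monotone nonlinear SA, again from a Wasserstein convergence rate. Zeng, Zhang and Shao \cite{ZZS26} prove a functional CLT for constant-stepsize linear TD learning, and a joint version for Richardson--Romberg (RR) extrapolation. Their covariance has a multiplicative component, as does our formula \eqref{eq:covariance}. We know that paper only from its abstract, so we have not compared proofs with it, and we claim no priority for \eqref{eq:covariance} or Corollary~\ref{cor:rr}.

Each of our tools has a history. Correcting a Lyapunov function by a solution of Poisson's equation is the perturbed Lyapunov function method \cite{BP78,KY03}; see also \cite{BMP90}, and \cite{HM24,LXZ26} for recent uses of Poisson's equation in SA drift arguments. State-dependent quadratic forms are standard for Markov jump linear systems \cite{CFM05}, a theory applied to TD learning in \cite{HS19}. The series for the stationary solution is the one studied by Brandt \cite{Brandt86}. Deducing a CLT from a martingale plus a telescoping term is due to Gordin \cite{Gordin69} and Gordin and Lif\v{s}ic \cite{GL78}. Our contribution is the short, complete proof that these tools give when combined.

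\section{Problem Setup}

We work in the setting of \cite{HCX23}. The data $(x_t)_{t\ge0}$ take values in a Borel space $\cX$, and $A:\cX\to\R^{d\times d}$ and $b:\cX\to\R^d$ are measurable. For a stepsize $\alpha>0$, the LSA iterates are
\begin{equation}\label{eq:lsa}
\theta_{t+1}=\theta_t+\alpha\big(A(x_t)\theta_t+b(x_t)\big)=B(x_t)\theta_t+\alpha b(x_t),
\qquad B(x):=I+\alpha A(x).
\end{equation}
The initial iterate $\theta_0$ may be any random vector in $\R^d$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. For a vector- or matrix-valued function $f$ on $\cX$, put $\|f\|_\infty:=\sup_x\|f(x)\|$. Products and inequalities of such functions are pointwise.

\begin{assumption}\label{ass:chain}
The data form a Markov chain with kernel $P$, stationary law $\pi$, and $x_0\sim\pi$. The chain is uniformly ergodic: the numbers $\delta_k:=\sup_{x}\sup_{E}|P^k(x,E)-\pi(E)|$ tend to zero geometrically.
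\end{assumption}

We use the notation $Pf(x):=\int f(y)P(x,\dd y)$ and $\pi f:=\int f\,\dd\pi$, and $\E_x$ denotes expectation for the data chain started at $x$. The speed of mixing enters only through
\[
\tau:=1+\sum_{k\ge1}\delta_k<\infty .
\]

\begin{assumption}\label{ass:hurwitz}
We have $\|A\|_\infty\le1$ and $\|b\|_\infty<\infty$, and $\bar A:=\pi A$ is Hurwitz, that is, all its eigenvalues have negative real part.
\end{assumption}

The positive definite matrix $\Gamma:=\int_0^\infty e^{s\bar A^\top}e^{s\bar A}\,\dd s$ then solves the Lyapunov equation $\bar A^\top\Gamma+\Gamma\bar A=-I$. We set $\gamma:=\|\Gamma\|$.

\section{Central Limit Theorem}

The kernel $P$ and the update \eqref{eq:lsa} define a Markov kernel on pairs $(x,\theta)$. We call the corresponding chain the joint chain. The existence of its limit distribution is quoted from \cite{HCX22} in \cite{HCX23}; here it is part of what we prove. Let $\bar\theta_T:=\frac1T\sum_{t=0}^{T-1}\theta_t$.

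\begin{thm}[CLT]\label{thm:clt}
Let Assumptions~\ref{ass:chain}--\ref{ass:hurwitz} hold. Then $\alpha_0:=1/(26\gamma\tau)$ lies in $(0,1)$, and the following holds for each $\alpha\in(0,\alpha_0)$. The joint chain has a unique invariant law $\mu$, and $(x_\infty,\theta_\infty)\sim\mu$ satisfies $\E\|\theta_\infty\|^2<\infty$. For every $\theta_0$, the pair $(x_t,\theta_t)$ converges weakly to $\mu$, and
\[
\sqrt T\,\big(\bar\theta_T-\E[\theta_\infty]\big)\dto\cN(0,\Sigma^\ast)\qquad\text{as }T\to\infty,
\]
where the limit
\[
\Sigma^\ast:=\lim_{T\to\infty}T\,\E_\mu\big[(\bar\theta_T-\E[\theta_\infty])(\bar\theta_T-\E[\theta_\infty])^\top\big]
\]
exists and is finite.
\end{thm}

We prove the theorem in Appendix~\ref{sec:proof-clt}, using two lemmas proved in Appendix~\ref{sec:properties}.

The factor $T$ in the definition of $\Sigma^\ast$ is missing from the printed statement in \cite{HCX23}. This is a misprint, since without it the limit is zero; the normalization above is the one used in \cite{HZCX24}.

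No stepsizes are lost by the shorter proof. The statement in \cite{HCX23} asserts only that some threshold exists, and its proof requires, among other conditions, $\alpha<1/(1900\gamma\tmix)$, where $\tmix:=\min\{k\ge1:\delta_k\le1/4\}$. The standard estimate $\delta_k\le2^{-\lfloor k/\tmix\rfloor}$ gives $\tau\le2\tmix$, so our threshold satisfies $\alpha_0\ge1/(52\gamma\tmix)$.

The authors of \cite{HCX23} identify the lack of a one-step Wasserstein contraction as the obstacle to a direct proof. We replace it by two relations for bounded matrix-valued functions $W$ and $G$ on $\cX$:
\[
B^\top(PW)B\preceq\rho W\quad(\rho<1),
\qquad\qquad
G=I+(PG)B .
\]
The first says that the difference of two iterates driven by the same data does contract in mean square in one step, if it is measured by the quadratic form $W(x_t)$. The second says that the expected one-step decrease of $G(x_t)\theta_t$ equals $\theta_t$ minus a bounded function of $x_t$ alone. As a result, mixing is needed only for the data chain, and we never estimate a convergence rate for the law of the joint chain.

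\section{Statistical Inference with RR Extrapolation}

The inference procedure of \cite{HCX23} runs \eqref{eq:lsa} with stepsizes $\alpha_1,\dots,\alpha_M$ on one data stream. To reduce the bias, it forms $\widetilde\theta_t:=\sum_{m=1}^Mh_m\theta_t^{(\alpha_m)}$ with fixed real weights $h_m$. Our proof represents every run by a martingale in the same filtration, so it applies to this combination too. The stationary start of the data can also be dropped.

\begin{cor}\label{cor:rr}
Let Assumptions~\ref{ass:chain}--\ref{ass:hurwitz} hold, except that $x_0$ may have any law. If $\alpha_1,\dots,\alpha_M\in(0,\alpha_0)$, then
\[
Z_T:=\frac1{\sqrt T}\sum_{t=0}^{T-1}\Big(\widetilde\theta_t-\sum_{m=1}^Mh_m\E[\theta_\infty^{(\alpha_m)}]\Big)\dto\cN(0,\widetilde\Sigma),
\]
where $\widetilde\Sigma$ does not depend on the initialization.
\end{cor}

Appendix~\ref{sec:proof-rr} contains the proof and a formula for $\widetilde\Sigma$. The corollary plays no role in the proof of Theorem~\ref{thm:clt}.

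\section{Conclusion}

The CLT for constant-stepsize Markovian LSA follows from one matrix inequality, one series and one explicit solution of Poisson's equation. The Hurwitz condition and the restriction on $\alpha$ are used only to obtain Lemma~\ref{lem:products}. The theorem therefore holds at any stepsize for which the matrix products decay geometrically in mean square, uniformly in the initial state. The argument does rely on linearity and on bounded coefficients, and it would be interesting to find an equally short one for unbounded data.

\newpage
\appendix

\section{Properties of Markovian LSA}\label{sec:properties}

Throughout, Assumptions~\ref{ass:chain}--\ref{ass:hurwitz} hold and $0<\alpha<\alpha_0=1/(26\gamma\tau)$. For $s<t$ we write
\[
\Phi_{s,t}:=B(x_{t-1})\cdots B(x_s),\qquad \Phi_{t,t}:=I .
\]

\paragraph*{Geometric Mixing}
A bounded measurable function $f$ on $\cX$, with vector or matrix values, satisfies $\|P^kf-\pi f\|_\infty\le2\delta_k\|f\|_\infty$. Hence $\hat f:=\sum_{k\ge0}(P^kf-\pi f)$ converges uniformly, and
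\begin{equation}\label{eq:poisson}
f+P\hat f=\hat f+\pi f,\qquad\|\hat f\|_\infty\le2\tau\|f\|_\infty .
\end{equation}

Since $x_0\sim\pi$ and $\cX$ is a Borel space, we may enlarge the probability space and extend the data to a stationary Markov chain $(x_t)_{t\in\Z}$. Let $\cF_t:=\sigma(x_s:s\le t)$. For $E\in\cF_t$ and $E'\in\sigma(x_s:s\ge t+k)$, the Markov property gives $|\Prob(E\cap E')-\Prob(E)\Prob(E')|\le\delta_k$. So $(x_t)_{t\in\Z}$ is mixing, and in particular ergodic.

\paragraph*{Hurwitz Stability}
If $v$ is a unit eigenvector of $\Gamma$ with eigenvalue $\lambda$, the Lyapunov equation gives $1=-2\lambda\,v^\top\bar Av\le2\lambda$. Thus $\frac12I\preceq\Gamma\preceq\gamma I$, and $\alpha_0\le1/13$.

\begin{lem}\label{lem:products}
Let $\rho:=1-\alpha/(4\gamma)\in(0,1)$. Then $\E_x\|\Phi_{0,k}\|^2\le8\gamma d\,\rho^k$ for all $x\in\cX$ and $k\ge0$.
\end{lem}

\begin{proof}
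The symmetric matrix function $S:=A^\top\Gamma+\Gamma A$ has $\pi S=-I$ and $\|S\|_\infty\le2\gamma$. By \eqref{eq:poisson}, both $\hat S$ and $K:=P\hat S$ have norm at most $4\gamma\tau$, and $S+K=\hat S-I$. Define
\[
W:=\Gamma+\alpha\hat S .
\]
Since $4\alpha\gamma\tau<1/4$, we have $\frac14I\preceq W\preceq2\gamma I$. Multiplying out,
\begin{align*}
B^\top(PW)B&=(I+\alpha A)^\top(\Gamma+\alpha K)(I+\alpha A)\\
&=\Gamma+\alpha(S+K)+\alpha^2R\;=\;W-\alpha I+\alpha^2R,
\end{align*}
where $R:=A^\top\Gamma A+A^\top K+KA+\alpha A^\top KA$ has norm at most $13\gamma\tau<1/(2\alpha)$. Therefore
\begin{equation}\label{eq:contraction}
B^\top(PW)B\preceq W-\tfrac\alpha2I\preceq\rho W .
\end{equation}
Put $V_k:=\Phi_{0,k}^\top W(x_k)\Phi_{0,k}$. The matrix $\Phi_{0,k+1}=B(x_k)\Phi_{0,k}$ is determined by $x_0,\dots,x_k$, so \eqref{eq:contraction} gives $\E_x[V_{k+1}\mid x_0,\dots,x_k]\preceq\rho V_k$. Hence
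\[
\tfrac14\,\E_x[\Phi_{0,k}^\top\Phi_{0,k}]\preceq\E_x[V_k]\preceq\rho^kW(x)\preceq2\gamma\rho^kI .
\]
Taking traces proves the lemma.
\end{proof}

\paragraph*{Weak Convergence of LSA Iterates}
Running the recursion from the infinite past suggests the definition
\begin{equation}\label{eq:series}
\theta_t^\circ:=\alpha\sum_{k\ge0}\Phi_{t-k,t}\,b(x_{t-k-1}),\qquad t\in\Z .
\end{equation}

\begin{lem}\label{lem:stationary}
The series \eqref{eq:series} converges almost surely and in $L^2$. Its sum is $\cF_{t-1}$-measurable and solves \eqref{eq:lsa}. For every $\theta_0$,
\begin{equation}\label{eq:forget}
\sum_{t\ge0}\|\theta_t-\theta_t^\circ\|<\infty\quad\text{almost surely}.
\end{equation}
The law $\mu$ of $(x_0,\theta_0^\circ)$ is the unique invariant law of the joint chain, and $(x_t,\theta_t)$ converges weakly to $\mu$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:products} and stationarity, the sums $\sum_k\|\Phi_{t-k,t}\|$ and $\sum_k\|\Phi_{0,k}\|$ have finite $L^2$ norms. The first gives the convergence of \eqref{eq:series}, all of whose terms are $\cF_{t-1}$-measurable. Splitting off the term $k=0$ shows that $\theta^\circ_{t+1}=B(x_t)\theta_t^\circ+\alpha b(x_t)$. Consequently $\theta_t-\theta_t^\circ=\Phi_{0,t}(\theta_0-\theta_0^\circ)$, and the second sum gives \eqref{eq:forget}.

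The process $(x_t,\theta_t^\circ)$ is stationary, is adapted to $(\cF_t)$ and obeys \eqref{eq:lsa}. It is thus a stationary version of the joint chain, and $\mu$ is invariant. By \eqref{eq:forget}, $(x_t,\theta_t)$ converges weakly to $\mu$. Any invariant law has first marginal $\pi$, so this convergence applies to the chain started from it, and that law equals $\mu$.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of the CLT (Theorem~\ref{thm:clt})}\label{sec:proof-clt}

We quote one classical result. Its vector form follows from the scalar form by the Cram\'er--Wold device.

\begin{thm}[Billingsley \cite{Bil61}, Ibragimov \cite{Ibr63}]\label{thm:mclt}
Let $(D_t)_{t\ge1}$ be a stationary ergodic sequence of square-integrable martingale differences in $\R^d$. Then $T^{-1/2}\sum_{t=1}^TD_t\dto\cN(0,\E[D_1D_1^\top])$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The assertions about $\mu$ are in Lemma~\ref{lem:stationary}. Let $G_k(x):=\E_x[\Phi_{0,k}]$. Then $G_0=I$, and the Markov property applied to $\Phi_{0,k+1}=\Phi_{1,k+1}B(x_0)$ gives $G_{k+1}=(PG_k)B$. By Lemma~\ref{lem:products}, $\sum_k\|G_k\|_\infty<\infty$. So $G:=\sum_{k\ge0}G_k$ is bounded, and
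\begin{equation}\label{eq:G}
(PG)B=G-I .
\end{equation}
Define a bounded function on $\cX$ and a stationary square-integrable sequence by
\[
f:=\alpha(PG)\,b,\qquad g_t:=G(x_t)\theta_t^\circ+\hat f(x_t).
\]
Since $\theta_{t+1}^\circ=B(x_t)\theta_t^\circ+\alpha b(x_t)$ is $\cF_t$-measurable, \eqref{eq:G} and \eqref{eq:poisson} give
\begin{align*}
\E[g_{t+1}\mid\cF_t]
&=PG(x_t)\big(B(x_t)\theta_t^\circ+\alpha b(x_t)\big)+P\hat f(x_t)\\
&=(G(x_t)-I)\theta_t^\circ+f(x_t)+P\hat f(x_t)\\
&=g_t-(\theta_t^\circ-\pi f).
\end{align*}
This is the Poisson equation of the joint chain. Taking expectations shows that $\pi f=\E[\theta_\infty]$. With $D_{t+1}:=g_{t+1}-\E[g_{t+1}\mid\cF_t]$, the identity reads $\theta_t^\circ-\E[\theta_\infty]=D_{t+1}+g_t-g_{t+1}$. Summing over $t$,
\begin{equation}\label{eq:decomposition}
\sqrt T\,\big(\bar\theta_T-\E[\theta_\infty]\big)
=\frac1{\sqrt T}\sum_{t=1}^TD_t+\frac{g_0-g_T}{\sqrt T}+\frac1{\sqrt T}\sum_{t=0}^{T-1}(\theta_t-\theta_t^\circ).
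\end{equation}

The $D_t$ are square-integrable martingale differences. Each $D_t$ is the same measurable function of $(x_t,x_{t-1},\dots)$, so they form a stationary ergodic sequence. By Theorem~\ref{thm:mclt}, the first term on the right of \eqref{eq:decomposition} converges in law to $\cN(0,\E[D_1D_1^\top])$. The second term tends to zero in $L^2$ by stationarity, and the third tends to zero almost surely by \eqref{eq:forget}. The left side therefore has the same Gaussian limit.

It remains to identify the covariance. Expectations under $\mu$ are obtained by taking $\theta_0=\theta_0^\circ$, and then the third term vanishes. By orthogonality of martingale differences, the first term has second-moment matrix $\E[D_1D_1^\top]$ for every $T$. The second term tends to zero in $L^2$, so the limit defining $\Sigma^\ast$ exists and
\begin{equation}\label{eq:covariance}
\Sigma^\ast=\E[D_1D_1^\top],\qquad
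D_1=\big(G(x_1)-PG(x_0)\big)\theta_1^\circ+\hat f(x_1)-P\hat f(x_0).
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Proof of the CLT for RR Extrapolation (Corollary~\ref{cor:rr})}\label{sec:proof-rr}

\begin{proof}
Suppose first that $x_0\sim\pi$. Multiply \eqref{eq:decomposition} for the stepsize $\alpha_m$ by $h_m$ and sum over $m$. The martingale differences $\widetilde D_t:=\sum_mh_mD_t^{(\alpha_m)}$ are again a fixed function of $(x_t,x_{t-1},\dots)$. Theorem~\ref{thm:mclt} gives the claim with $\widetilde\Sigma=\E[\widetilde D_1\widetilde D_1^\top]$.

Now let $x_0$ have any law, and fix $n\ge1$. Restart each recursion from the zero vector at time $n$. Define $Z_T^{(n)}$ like $Z_T$, but with the restarted iterates and with the sum over $n\le t<T$. For each stepsize, the original and restarted iterates differ by $\Phi_{n,t}\theta_n$ at time $t\ge n$. Lemma~\ref{lem:products} is uniform in $x$, so $\sum_{t\ge n}\|\Phi_{n,t}\|<\infty$ almost surely. Thus $Z_T-Z_T^{(n)}\to0$ almost surely under every initial law. In particular, $Z_T^{(n)}\dto\cN(0,\widetilde\Sigma)$ when $x_0\sim\pi$.

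The variable $Z_T^{(n)}$ depends only on $(x_t)_{t\ge n}$. The law of this sequence differs from its stationary law by at most $\delta_n$ on every event. Hence, for each $v\in\R^d$,
\[
\limsup_{T\to\infty}\Big|\E\big[e^{\mathrm{i}v^\top Z_T}\big]-e^{-v^\top\widetilde\Sigma v/2}\Big|\le2\delta_n .
\]
Letting $n\to\infty$ finishes the proof.
\end{proof}

\end{document}
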